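# Lossy Gossip with Correlated Data: The Exact Worst-Case Slowdown for a Common Squared-Error Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much earlier gossip with correlated data can stop when nodes accept an approximation. Haeupler, Cohen, Avin and Médard showed that in an oblivious network each node can decode exactly in a time governed by its own conditional entropy. For a node that accepts squared error $D$, the natural improvement replaces this entropy by the conditional rate-distortion function. We show that no protocol achieves this in general, and we find the loss.

Allow each node $a$ times that time and $b$ times that error. When the nodes share one error target, the worst-case boundary for long blocks is exactly $(a-1)(b-1)=1/2$. When the targets span a factor $\rho$, the least $a$ lies between $1+\frac{1+\ln\rho}{2(b-1)}$ and this value plus $\ln\rho$. The lower bound holds for every protocol, on a static network of diameter three with side information at the receivers. The upper bound holds for any number of finite-alphabet memoryless sources, in networks whose flooding guarantee holds from every round. Like the lossless scheme, it uses shared randomness and does not charge for coefficient headers.

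## I. Introduction

In this paper we find a limit on how far the stopping times of gossip with correlated data can be improved. Suppose $l$ samples of $k$ correlated sources $X=(X_1,\dots,X_k)$ are spread in $s$-bit packets over a network that floods in time $T$ with throughput $\alpha$. The main theorem of Haeupler, Cohen, Avin and Médard [1] says that a node $v$ with side information $Y_v$ decodes with probability $1-\epsilon$ after about

$$T+\frac1\alpha\Big(\frac ls\,H(X|Y_v)+\log k+\log\epsilon^{-1}\Big)\tag{1}$$

rounds. One protocol does this for all nodes, and each node pays only for the information that it lacks.

For data such as temperature readings, an approximation usually suffices. An encoder that saw all the sources and $Y_v$ could deliver mean squared error $D$ at the conditional rate-distortion function $R_{X|Y_v}(D)$. This function equals $H(X|Y_v)$ at $D=0$ and can be arbitrarily smaller for $D>0$. We ask whether it can replace the entropy in (1).

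### A. Related Work

*Network Coded Gossip:* Algebraic gossip was introduced in [2]. The projection analysis of [3] bounds its stopping time in many models, and [4] studies the cost of its headers. The closest work is [1], whose model we use. These papers concern exact decoding.

*Lossy Distributed Source Coding:* The conditional rate-distortion function is treated in [5]. Wyner and Ziv [6] solved the case of one encoder and one decoder with side information. Quantization followed by binning extends to several encoders [7]. Heegard and Berger [8] and Steinberg and Merhav [9] showed that serving several decoders can cost more than serving the most demanding one.

The closest worst-case comparison is due to Zamir [10]. Under squared error, the Wyner–Ziv rate exceeds the conditional rate-distortion function by at most half a bit per real coordinate. Related additive bounds appear in [11], [12]. A loss per coordinate grows with the number of sources, so it does not give a bound of the form (1). Dimension-free guarantees with relaxed distance are familiar from sketches for approximate nearest neighbors [13]. We know of no earlier sharp multiplicative trade-off for many decoders.

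### B. Our Contributions

Let $a^*(b,\rho)$ be the worst-case factor by which the rate-distortion time must grow when errors may exceed their targets by a factor $b>1$ and the targets span a factor $\rho$. Definition 2 makes this precise for long blocks and for networks that flood from every round. We prove

$$1+\frac{1+\ln\rho}{2(b-1)}\;\le\;a^*(b,\rho)\;\le\;\Big(1+\frac1{2(b-1)}\Big)(1+\ln\rho).\tag{2}$$

The two sides are equal for a common target ($\rho=1$). Their ratio is always at most $2b-1$, so they also agree asymptotically as $b\to1$. There are three consequences.

- No constant slowdown preserves the error, and no constant increase of the error preserves the time.
- For a common target, time and error can both be kept within any factor above $1+1/\sqrt2$, and within no factor below it.
- If nodes choose their own targets freely, no pair of constants suffices.

Section IV proves the lower bound, which holds even if the sender knows all the side information. Section V gives the protocol. It also shows that the lower bound needs many receivers. At $a=1.01$ a single decoder on a direct link can always be served with $b<4.7$, whereas many nodes can force $b\ge51$.

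Our lower bound uses side information, and we leave the trade-off without it open. As in [1], computation is unrestricted.

## II. Network and Information Model

Logarithms are binary unless written $\ln$. We write $\mathrm{mmse}(X|C)=\mathbb E\|X-\mathbb E[X|C]\|^2$.

*1) Network and Communication Model:* A fixed set $V$ of nodes communicates in synchronous rounds. In each round every node chooses an $s$-bit packet, which is delivered along its outgoing active edges. Nodes have unlimited storage and shared randomness.

Following [1], our protocol treats a packet as $s/\log q$ symbols of $\mathbb F_q$, assuming this is an integer, and does not charge for coefficient headers. For a fixed instance the headers have $O(l/s+1)$ bits, which is $o(s)$ when $s\gg\sqrt l$.

*2) Sources, Side Information and Demands:* Each source $X_i$ is a real vector with finitely many values, and $X$ is the concatenation of the sources. Each $Y_v$ is finite. The data are $l$ i.i.d. samples from the known joint distribution. Every source is given to at least one node, and node $v$ holds its samples of $Y_v$. The *error* of a node is the squared distance between a sample of $X$ and the node's estimate of it, averaged over the $l$ samples. Let

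$$R_{X|Y}(D)=\inf\{I(X;\hat X|Y):\ \mathbb E\|X-\hat X\|^2\le D\}.$$

Some or all nodes are *terminals*. Each terminal has a *demand*, a pair $(R_v,D_v)$ of positive numbers with $R_v\ge R_{X|Y_v}(D_v)$. The *spread* of the demands is $D_{\max}/D_{\min}$.

*3) Tools:* We use the inequalities of Fano and Pinsker and three further results.

**Fact 1** (I-MMSE relation [14]). *Let $X$ and $Y$ be finite, with $X$ a real vector. Let $O_\gamma=\sqrt\gamma X+\nu$, where $\nu$ is independent of $(X,Y)$ and has i.i.d. centered Gaussian coordinates of variance $1/(2\ln2)$. Then $I(X;O_\gamma|Y)=\int_0^\gamma \mathrm{mmse}(X|O_g,Y)\,dg$, and the integrand is nonincreasing.*

**Fact 2** (Strong functional representation [15]). *Any finite pair $(C,U)$ can be realized with $U$ a function of $C$ and a finite seed $\Omega$, where $\Omega$ is independent of $C$ and $I(C;\Omega|U)\le\log(I(C;U)+1)+4$.*

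**Fact 3** (Marton's inequality [16]). *Let $Q$ be a product distribution on $\mathcal S^l$, with $\mathcal S$ finite. Any distribution $P$ on $\mathcal S^l$ can be coupled with $Q$ so that the expected number of differing coordinates is at most $\sqrt{l\,D_{\rm KL}(P\|Q)}$.*

## III. Oblivious Network Models

A network model is *oblivious* if its active edges are independent of the data and of the actions of the nodes. In the flooding process with parameter $q$, one node is initially informed. In each round every informed node independently fails with probability $1/q$, and otherwise informs its current out-neighbors.

**Definition 1.** A model *floods in time $T$ with throughput $\alpha$* if there is a prime power $q$ such that, for every starting node and integer $j\ge1$, some node is uninformed after $T+j$ rounds with probability at most $q^{-\alpha j}$. It *floods from every round* if this holds, with the same $q$, whichever round the process starts in.

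For i.i.d. models the two notions coincide. In [1] each edge fails separately. We let the edges of a sender fail together because they carry the same packet. Our results also hold with separate failures if nodes may send a separate packet on each edge.

**Definition 2.** The *slowdown* $a^*(b,\rho)$ is the infimum of all $a>0$ with the following property. Take any model that floods from every round with throughput $\alpha$, any data distribution and placement, any demands of spread at most $\rho$, and any $s$ and $\epsilon>0$. Then for all large $l$ there is a protocol in which each terminal $v$, with probability at least $1-\epsilon$, has error at most $bD_v$ after $\frac a\alpha\frac lsR_v+O(1)$ rounds. The $O(1)$ term does not depend on $l$.

Our protocol uses the network only through the following lemma, which is an application of the projection analysis of [3], [1].

**Lemma 1.** *Suppose the model floods in time $T$ with throughput $\alpha$, and the holders of source $i$ know a string $w_i$ from a finite set. For every integer $h\ge1$ and $\epsilon'\in(0,1)$ there is a protocol of $T+\lceil(h+\log(k/\epsilon'))/\alpha\rceil$ rounds with the following property. With probability at least $1-\epsilon'$ over the network and the coding coefficients, for every node and every two tuples $w\ne w'$, the probability over the shared hash functions that the node gets the same packets under $w$ and $w'$ is at most $2^{-hs}$.*

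*Proof.* Hash each $w_i$ to $h$ blocks of $s$ bits by an independent uniformly random function $\phi_i$. The holders count these blocks as received packets. In each round every node sends a uniformly random $\mathbb F_q$-linear combination of its packets.

Fix a nonzero $\mu\in\mathbb F_q^{kh}$ supported on the blocks of one source. A node *knows* $\mu$ if one of its coefficient vectors is not orthogonal to $\mu$. Such a node sends a vector orthogonal to $\mu$ with probability $1/q$, independently of the past and of the other nodes. Knowledge of $\mu$ therefore spreads as the flooding process. There are at most $kq^h$ such vectors, so with probability at least $1-\epsilon'$ every node ends up knowing all of them.

On this event a node holds $\sum_iA_i\phi_i(w_i)$, where the matrices $A_i$ are given by the headers and each has column rank $h$. If $w_i\ne w_i'$, then $\phi_i(w_i)-\phi_i(w_i')$ is uniform and independent of the other hashes. At most one of its $2^{hs}$ values makes the two sums equal. ∎

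## IV. A Lower Bound on Stopping Times

In this section we prove the left side of (2).

**Theorem 1.** *Let $b>1$, $\rho\ge1$ and $0<a<1+\frac{1+\ln\rho}{2(b-1)}$. There exist*

- *a static network that floods in time $3$ with every throughput $\alpha<1$,*
- *binary sources and finite side information,*
- *terminals with demands $(R,D_v)$ of spread at most $\rho$, and a number $\epsilon>0$,*

*such that the following holds for every $l$, every $s$ and every protocol. After at most $a\frac lsR$ rounds, some terminal $v$ has error above $bD_v$ with probability greater than $\epsilon$.*

In the construction each terminal misses a small fraction of the samples entirely, and its target allows it to give these up. On other samples it misses a few low-order bits. Some terminals miss few bits often, and others miss many bits rarely. To serve all of them, the sender must describe many samples in depth. This description is wasted wherever a sample is missing entirely.

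One difficulty is that a flooding network provides feedback, so the sender may learn which samples are missing. We use many independent groups of terminals, so that the packets can depend only weakly on a typical group. The next lemma removes the remaining dependence. Error probabilities of guesses are averaged over the sample index $t\in[l]$, and $Z^{t-1}$ denotes $(Z_1,\dots,Z_{t-1})$.

**Lemma 2.** *Let $X$ and $S$ be independent and finite. For every $\eta>0$ there is a $\delta>0$ such that the following holds for all $l$.*

*Let $(X^l,S^l)$ be i.i.d. samples, and let $M$ be finite with $I(M;S^l|X^l)\le\delta l$. Let $\tilde S^l$ be a copy of $S^l$ independent of $(M,X^l)$. Let $Y_t,Z_t$ be fixed functions of $(X_t,S_t)$, and let $\tilde Y_t,\tilde Z_t$ be the same functions of $(X_t,\tilde S_t)$. If $Z_t$ can be guessed from $(M,Y^l)$ with error probability $e$, then $\tilde Z_t$ can be guessed from $(M,\tilde Y^l,\tilde Z^{t-1})$ with error probability at most $e+\eta$.*

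*Proof.* The conclusion depends only on the law of $(M,X^l,\tilde S^l)$, so we may choose how $\tilde S^l$ is coupled with $S^l$. We have $I(M,X^l;S^l)\le\delta l$. Applying Fact 3 given each value of $(M,X^l)$, and then Jensen's inequality, gives a coupling with $\frac1l\sum_t\Pr[S_t\ne\tilde S_t]\le\sqrt\delta$. For $\delta\le1/4$, Fano's inequality gives $H(Y^l|\tilde Y^l)\le\zeta l$, where

$$\zeta=h_2(\sqrt\delta)+\sqrt\delta\log(|\mathcal X||\mathcal S|)$$

and $h_2$ is the binary entropy. Put $C_t=(M,\tilde Y^l,\tilde Z^{t-1})$. By the chain rule,

$$\sum_tI(\tilde Z_t;Y^l|C_t)=I(\tilde Z^l;Y^l|M,\tilde Y^l)\le\zeta l.$$

To guess $\tilde Z_t$, draw $Y'$ from the conditional law of $Y^l$ given $C_t$, and apply the original guess to $(M,Y')$. By Pinsker's inequality, using $Y'$ in place of $Y^l$ changes the probability of missing $\tilde Z_t$ by at most $\sqrt{I(\tilde Z_t;Y^l|C_t)}$. The average error probability is thus at most $e+\sqrt\delta+\sqrt\zeta$, which is at most $e+\eta$ for small $\delta$. The best deterministic guess does at least as well. ∎

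*Proof of Theorem 1.*

**Parameters.** For $N\ge2$ let $\sigma=1+(N-1)(1-\rho^{-1/(N-1)})$. This tends to $1+\ln\rho$ as $N\to\infty$. Fix $N$ and $\beta>b-1$ with $a<1+\sigma/(2\beta)$. Fix $p\in(0,1)$ so small that $b-1<\beta(1-p)$ and $(4+\beta)p<1+\sigma/(2\beta)-a$.

Put $p_j=p\rho^{-(j-1)/(N-1)}$ for $j\in[N]$, and $p_{N+1}=0$. Then

$$\sum_{j=1}^N\frac{p_j-p_{j+1}}{p_j}=\sigma.$$

Let $K=\lceil1/(\beta p_N)\rceil$. Fix an integer $R$ so large that $K2^{-R}+1/R\le1$ and

$$a<1+\frac\sigma{2\beta}-(4+\beta)p-\frac1R.\tag{3}$$

Next fix an integer $B\ge KR$ and $\epsilon,\eta>0$ such that, for all $j\in[N]$,

$$(b-1)p_j+2\epsilon+\frac{aR+1}B+\eta\le\beta p_j(1-p_j).\tag{4}$$

This is possible because $b-1<\beta(1-p)$.

**Data.** There are $k=2^B$ binary sources, and $X$ is a uniformly random standard basis vector of $\mathbb R^k$. We identify $X$ with its $B$-bit index. In this proof $X_t$ denotes the $t$-th sample of $X$.

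A *state* is a pair $S=(\omega,\omega')$ independent of $X$. Its components $\omega\in\{0,\dots,N\}$ and $\omega'\in[K]$ are independent, with $\Pr[\omega\ge j]=p_j$ and $\Pr[\omega'\ge\kappa]=1/\kappa$ for $j\in[N]$ and $\kappa\in[K]$.

A *group* has one terminal for each $(j,\kappa)\in[N]\times[K]$. Its side information $Y_{j,\kappa}$ consists of $S$ and

- nothing else, if $\omega\ge j$ (the sample is *erased*);
- the first $B-\kappa R$ bits of $X$, if $\omega<j$ and $\omega'\ge\kappa$ (the sample is *blurred*);
- all of $X$, otherwise.

Its demand is $(R,p_j)$. To see that this is a valid demand, take $\hat X=0$ on erased samples and $\hat X=X$ on the others. Then $\mathbb E\|X-\hat X\|^2=p_j$ and $I(X;\hat X|Y_{j,\kappa})=\frac{1-p_j}\kappa\cdot\kappa R\le R$.

We take $n\ge aR/\delta$ groups with independent states, where $\delta$ is given by Lemma 2.

**Network.** A node $u$ holds all the sources. It has one outgoing edge, to a relay that has no data. The relay has an edge to every terminal, and every terminal has an edge to $u$.

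Each node reaches each other node by a path of length at most three. Flooding fails to traverse this path in $3+j$ rounds with probability at most $\binom{j+3}2q^{-j-1}\le(3/q)^{j+1}$. For any $\alpha<1$ and large $q$, we have $|V|(3/q)^{j+1}\le q^{-\alpha j}$ for all $j\ge1$. So the network floods as claimed.

Suppose, for a contradiction, that a protocol of at most $aRl/s$ rounds gives each terminal error at most $bD_v$ with probability at least $1-\epsilon$. The random bits of the protocol select one of finitely many maps from all the data to the packets of $u$. Let $M$ consist of this map and these packets. The map is independent of the data, so

$$I(M;\text{all data})\le aRl.\tag{5}$$

Every terminal's output is a randomized function of $M$ and its own side information. The states of different groups are independent given $X^l$, so the quantities $I(M;S^l|X^l)$ sum to at most $aRl$ over the groups. Fix a group with $I(M;S^l|X^l)\le\delta l$.

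**Step 1: few mistakes fall on unerased samples.** For $j\in[N+1]$, let $Z_j$ consist of $S$ and, if $\omega<j$, also $X$. Then $Y_{j,\kappa}$ is a function of $Z_j$, $Z_j$ is a function of $Z_{j+1}$, and $Z_{N+1}=(S,X)$.

Consider terminal $(j,\kappa)$. Projecting its estimates onto the simplex does not increase its error, and bounds the error by $2$. Its expected error is then at most $bp_j+2\epsilon$. If a basis vector has posterior law $\pi$, the least mean squared error is $1-\sum_x\pi_x^2\ge1-\max_x\pi_x$. So the most likely value of $X_t$ given $(M,Y_{j,\kappa}^l)$ is wrong with average probability at most $bp_j+2\epsilon$.

Let $f$ be the average probability that the sample is erased and this guess is wrong. By (5) and Fano's inequality,

$$aRl\ge I(M;X^l|Z_j^l)\ge l\,(p_jB-1-fB).$$

Hence $f\ge p_j-(aR+1)/B$. On erased samples the terminal knows $Z_{j,t}$. It can therefore guess $Z_{j,t}$ with error probability at most $(b-1)p_j+2\epsilon+(aR+1)/B$.

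Apply Lemma 2 to each terminal of the group, and drop the tildes. From now on $S^l$ is independent of $(M,X^l)$, and still $I(M;X^l)\le aRl$. By (4), for all $j\in[N]$ and $\kappa\in[K]$,

$$Z_{j,t}\text{ can be guessed from }(M,Y_{j,\kappa}^l,Z_j^{t-1})\text{ with error probability at most }\beta p_j(1-p_j).\tag{6}$$

**Step 2: a typical sample is described in depth.** Fix $j\in[N]$. Let $t$ be uniform on $[l]$, write $(X,S)=(X_t,S_t)$, and put

$$W_j=\big(t,M,(Z_{j,t'})_{t'\ne t}\big),\qquad \imath=\log\big(2^BP(X|W_j)\big).$$

Then $S$ is independent of $(X,W_j)$, and $\mathbb E\,\imath=I(X;W_j)$. We bound the tail of $\imath$ by the information-density argument of [17].

A sample is blurred for terminal $(j,\kappa)$ with probability $(1-p_j)/\kappa$. Given this event, the guess in (6) is wrong with probability at most $\beta\kappa p_j$.

For a fixed blurred state, the guess is a function of $W_j$ and the first $B-\kappa R$ bits of $X$. For each value of $W_j$ it thus takes at most $2^{B-\kappa R}$ values. A value with $\imath\le(\kappa-1)R$ has posterior probability at most $2^{(\kappa-1)R-B}$. So the probability that the guess is right and $\imath\le(\kappa-1)R$ is at most $2^{-R}$. Since $\imath$ is independent of $S$,

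$$\Pr[\imath>(\kappa-1)R]\ge1-\beta\kappa p_j-2^{-R}\qquad(\kappa\in[K]).$$

The negative part of $\imath$ has mean at most $\max_{z>0}z\log(1/z)<1$. Also, since $K\ge1/(\beta p_j)$,

$$\sum_{\kappa=2}^K(1-\beta\kappa p_j)^+\ge\int_2^\infty(1-\beta p_jz)^+\,dz\ge\frac1{2\beta p_j}-2.$$

Using $K2^{-R}+1/R\le1$, we get

$$I(X;W_j)\ge R\sum_{\kappa=2}^K\Pr[\imath>(\kappa-1)R]-1\ge R\Big(\frac1{2\beta p_j}-3\Big).\tag{7}$$

**Step 3: the costs add up.** As in the converse of [8], we expand along a chain of increasingly informative side information:

$$aRl\ge I(M;Z_{N+1}^l)\ge I(M;Z_1^l|Y_{1,1}^l)+\sum_{j=1}^NI(M;Z_{j+1}^l|Z_j^l).\tag{8}$$

We have $H(Z_1|Y_{1,1})=(1-p)R$, and $Z_1$ has at most $2^R$ possible values given $Y_{1,1}$. The chain rule, (6) and Fano's inequality give $H(Z_1^l|M,Y_{1,1}^l)\le l(1+\beta pR)$. So the first term on the right of (8) is at least $l\big((1-p-\beta p)R-1\big)$.

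The variable $Z_{j+1}$ adds to $Z_j$ only when $\omega=j$, and then it adds $X$. This event has probability $p_j-p_{j+1}$. Since $S$ is independent of $(X,W_j)$,

$$I(M;Z_{j+1}^l|Z_j^l)\ge\sum_t\big[H(Z_{j+1,t}|Z_{j,t})-H(Z_{j+1,t}|M,Z_j^l)\big]=l\,(p_j-p_{j+1})\,I(X;W_j).$$

Substituting these bounds and (7) into (8), and dividing by $Rl$, gives

$$a\ge1-(1+\beta)p-\frac1R+\frac\sigma{2\beta}-3p.$$

This contradicts (3). ∎

## V. Characterizing the Slowdown in Oblivious Network Models

We now give a protocol that matches Theorem 1 for a common target.

**Theorem 2.** *Suppose an oblivious model floods from every round in time $T$ with throughput $\alpha$. Suppose the terminals have $m$ distinct demands, of spread at most $\rho$. Let $b>1$, $\epsilon\in(0,1)$ and $a>\big(1+\frac1{2(b-1)}\big)(1+\ln\rho)$. For all large $l$ and every packet size $s$ there is a protocol in which each terminal $v$, with probability at least $1-\epsilon$, has error at most $bD_v$ after*

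$$\frac a\alpha\,\frac ls\,R_v+m^2\Big(T+1+\frac1\alpha\log\frac{4km^2}\epsilon\Big)$$

*rounds. If $m=1$, flooding from the first round suffices.*

Each source is described through layers of Gaussian noise, in the spirit of [7], [18], and the layers are hashed through the network. The signal-to-noise ratio is scaled by a uniformly random factor for each sample. This mirrors the linear tail bound in Step 2 above.

**Lemma 3.** *Let $R,D,\beta>0$ with $R\ge R_{X|Y}(D)$, and put $G=R/(\beta D)$. Let $\xi$ be uniform on $\{1/L,2/L,\dots,1\}$ and independent of everything else. Put $F(g)=I(X;O_{\xi g}|Y,\xi)$. Then $\mathrm{mmse}(X|O_{\xi G},Y,\xi)\le(1+\beta)D$, and for $0\le g\le G$,*

$$F(G)-F(g)\le\Big(1+\frac{L+1}{2L\beta}\Big)\beta D\,(G-g).$$

*Proof.* Write $J(\gamma)=I(X;O_\gamma|Y)$. Take any $\hat X$ with $\mathbb E\|X-\hat X\|^2\le D$, with the noise independent of $(X,Y,\hat X)$. Then $J(\gamma)\le I(X;\hat X|Y)+I(X;O_\gamma|\hat X,Y)$. Fact 1, applied given each value of $\hat X$, bounds the last term by $\gamma D$. Hence

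$$J(\gamma)\le R+\gamma D.\tag{9}$$

The integrand in Fact 1 is nonincreasing. Its average over $G/L,2G/L,\dots,G$ is therefore at most $J(G)/G\le(1+\beta)D$, which is the first claim.

For the same reason $J$ is concave, and so is $F(g)=\mathbb E\,J(\xi g)$. As $F(0)=0$, we get $F(G)-F(g)\le(G-g)F(G)/G$. By (9), $F(G)/G\le\beta D+\frac{L+1}{2L}D$. ∎

*Proof of Theorem 2.* Put $A=a/(1+\ln\rho)$. Choose $\beta\in(0,b-1)$ and $L$ with $1+\frac{L+1}{2L\beta}<A$. Let $G_v=R_v/(\beta D_v)$. Let $g_1<\dots<g_P$ be the distinct values of $G_v$, so $P\le m$, and put $g_0=0$.

**Layers.** Layer $j$ of source $i$ is $\sqrt{\xi(g_j-g_{j-1})}\,X_i$ plus independent noise as in Fact 1. The variable $\xi$ is shared by all nodes and drawn afresh for each sample. Signal-to-noise ratios of independent Gaussian observations add. So, given $\xi$, layers $1,\dots,j$ of all the sources are equivalent to $O_{\xi g_j}$.

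Quantize each layer to a finite variable $U_{i,j}$, and let $U_{\le j}$ collect layers $1,\dots,j$ of all the sources. Along refining partitions that generate the Borel sets, the posterior of the finite variable $X$ converges. The mutual informations and mean squared errors therefore converge too. By Lemma 3, a fine enough quantization gives the following for every terminal $v$, with $G_v=g_j$, and every $0\le j'<j$:

$$\mathrm{mmse}(X|U_{\le j},Y_v,\xi)<bD_v,\tag{10}$$

$$I(X;U_{\le j}|Y_v,\xi)-I(X;U_{\le j'}|Y_v,\xi)<A\beta D_v(g_j-g_{j'}).\tag{11}$$

**Generating the layers.** Split the samples into blocks of a fixed length $n$, and use bold letters for one block. Fewer than $n$ samples are left over. Estimating them by zero adds $O(1/l)$ to the error, so we ignore them.

By Fact 2, the holders of source $i$ can compute $\mathbf U_{i,j}$ from $(\mathbf X_i,\boldsymbol\xi)$ and a shared seed $\Omega_{i,j}$ with $I(\mathbf X_i,\boldsymbol\xi;\Omega_{i,j}|\mathbf U_{i,j})=O(\log n)$. We take all seeds independent, so the layers have exactly the joint law described above.

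Fix $v$ and any number of layers $j$. Write $\mathbf U=\mathbf U_{\le j}$, and let $\Omega$ collect the seeds of these layers. Since $\mathbf U$ is a function of $(\mathbf X,\boldsymbol\xi,\Omega)$ and $\Omega$ is independent of $(\mathbf X,\mathbf Y_v,\boldsymbol\xi)$,

$$H(\mathbf U|\mathbf Y_v,\boldsymbol\xi,\Omega)=I(\mathbf X;\mathbf U,\Omega|\mathbf Y_v,\boldsymbol\xi)=nI(X;U_{\le j}|Y_v,\xi)+I(\mathbf X;\Omega|\mathbf U,\mathbf Y_v,\boldsymbol\xi).$$

The last term is at most $H(\Omega|\mathbf U)-H(\Omega|\mathbf U,\mathbf X,\mathbf Y_v,\boldsymbol\xi)$. Given $(\mathbf X,\mathbf Y_v,\boldsymbol\xi)$, the pairs $(\Omega_{i,j''},\mathbf U_{i,j''})$ are independent, so the second entropy splits into a sum. By subadditivity of the first, the term is at most

$$\sum_{i,\ j''\le j}I(\mathbf X_i,\boldsymbol\xi;\Omega_{i,j''}|\mathbf U_{i,j''})=O(\log n).$$

Conditioning also on the seeds of higher layers changes nothing. Let $C_v$ consist of $\mathbf Y_v$, $\boldsymbol\xi$ and all the seeds. By (11), we can fix $n$ and $\delta>0$ such that, whenever $G_v=g_j$ and $0\le j'<j$,

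$$\tfrac1nH(\mathbf U_{\le j}|\mathbf U_{\le j'},C_v)<A\beta D_v(g_j-g_{j'})-\delta.\tag{12}$$

**Schedule.** A *run for layer $j$* applies Lemma 1, with fresh hash functions and $\epsilon'=\epsilon/(2m^2)$, where $w_i$ consists of layers $1,\dots,j$ of source $i$ for all samples. Define

$$\Delta_r(g)=\max\{D_v:\ R_v\le r,\ G_v\ge g\},$$

with $\max\emptyset=0$. This is nondecreasing in $r$ and constant on each interval $(g_{j-1},g_j]$.

The protocol has one epoch for each distinct value $r$ of $R_v$, in increasing order. In epoch $r$ it makes at most one run for each layer $j$. The parameter $h$ of that run brings the total for layer $j$ up to

$$\Big\lceil\tfrac ls\,A\beta\,\Delta_r(g_j)\,(g_j-g_{j-1})\Big\rceil.$$

Since $\beta D_v=R_v/G_v$, we have $\beta\Delta_r(g)\le\min(\beta D_{\max},r/g)$, and $\Delta_r(g)=0$ for $g>r/(\beta D_{\min})$. Thus

$$\int_0^\infty\beta\Delta_r(g)\,dg\le r(1+\ln\rho).$$

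By the end of epoch $r$ there have been at most $m^2$ runs, and their parameters $h$ sum to at most $\frac lsar+m$. Epoch $R_v$ therefore ends within the stated number of rounds. With probability at least $1-\epsilon/2$, the conclusion of Lemma 1 holds for all runs. Condition on such an outcome of the network and the coefficients. It is independent of the data, the layers and the hashes.

**Decoding.** Let $G_v=g_j$. At the end of epoch $R_v$, terminal $v$ uses only the runs for layers $1,\dots,j$. Let $c$ be the value of $C_v$ over all blocks. Call a candidate $u_{\le j}$ for these layers *plausible* if, for all $0\le j'<j$,

$$P(u_{\le j}\mid u_{\le j'},c)\ge2^{-l(A\beta D_v(g_j-g_{j'})-\delta)}.$$

By (12) and the law of large numbers, the true value is plausible with probability tending to one.

Consider the plausible candidates whose first wrong layer is $j'+1$. There are at most $2^{l(A\beta D_v(g_j-g_{j'})-\delta)}$ of them. Each changes the input of every run for layers $j'+1,\dots,j$, and $\Delta_{R_v}\ge D_v$ on these layers. By Lemma 1, each agrees with all the received packets with probability at most $2^{-lA\beta D_v(g_j-g_{j'})}$. So some wrong plausible candidate survives with probability at most $m2^{-\delta l}$.

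Having recovered the layers, $v$ outputs $\mathbb E[X|U_{\le j},Y_v,\xi]$ for each sample. By (10) and the law of large numbers, the error of these estimates is at most $bD_v$ with probability tending to one. For large $l$ the total failure probability is at most $\epsilon$. If $m=1$ there is only one run, and it starts in the first round. ∎

The next proposition shows that Theorem 1 cannot be derived from any example with a single decoder, even for $\rho=1$. Its calculation resembles that for randomized ski rental [19].

**Proposition 1.** *Let $R,D>0$ with $R\ge R_{X|Y}(D)$. Let $a>1$ and $b_1=a\ln\frac a{a-1}$. Then the rate-distortion pair $(aR,b_1D)$ lies in the closed Wyner–Ziv region of $(X,Y)$. Moreover, $b_1<1+\frac1{2(a-1)}$.*

*Proof.* The region is convex and closed under increasing either coordinate. It contains a point of rate zero and a point of distortion zero. By [6] and quantization, it contains $(J(\gamma),\mathrm{mmse}(X|O_\gamma,Y))$ for every $\gamma$.

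Suppose $(aR,b_1D)$ lies outside. A separating line then has two positive coefficients. By Fact 1 there are $\lambda>0$ and $c>aR+\lambda b_1D$ with $J+\lambda J'\ge c$ almost everywhere. Since $J(0)=0$, this gives $J(\gamma)\ge c(1-e^{-\gamma/\lambda})$. At $\gamma=\lambda\ln\frac a{a-1}$, inequality (9) yields $c\le aR+\lambda b_1D$, a contradiction.

For the last claim, $b_1=1+\sum_{i\ge1}\frac{a^{-i}}{i+1}<1+\sum_{i\ge1}\frac{a^{-i}}2$. ∎

Combining the two theorems gives our main result.

**Theorem 3.** *The bounds (2) hold for all $b>1$ and $\rho\ge1$. In particular, for a common error target,*

$$a^*(b,1)=1+\frac1{2(b-1)}.$$

*Proof.* The upper bound is Theorem 2. For the lower bound, let $0<a<a'<1+\frac{1+\ln\rho}{2(b-1)}$, and take the instance and the $\epsilon$ of Theorem 1 for $a'$. The network is static, so it floods from every round. Choose $\alpha<1$ with $a/\alpha<a'$. For fixed $s$ and large $l$, the deadline $\frac a\alpha\frac lsR+O(1)$ is below $a'\frac lsR$, so no protocol meets it. ∎
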